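# The Least Optimum of the One-Dimensional Fitting Problem Takes Θ(α(n)) Rounds with Linearly Many Randomized Comparisons

Claude

*Autonomous unpublished manuscript*

We consider the problem

$$\min \sum_{i=1}^{n} |x_i-a_i| \qquad \text{s.t. } x_1\le x_2\le\cdots\le x_n$$

and ask for its coordinatewise least optimum, which is the solution selected by Imai's tie-breaking rule. We count only comparisons among the $a_i$ and the rounds in which they are made. Let $\lambda_1=\lceil\log_2\rceil$, $\lambda_2=\log^*$, ... be the inverse Ackermann hierarchy. We prove that a randomized algorithm with $k\ge2$ rounds needs $\Omega(n\lambda_k(n))$ expected comparisons, even if it may err with probability $1/3$. We also give an error-free prune-and-search algorithm with $O(k)$ rounds and $O(n\lambda_k(n))$ expected comparisons. Hence $\Theta(\alpha(n))$ rounds are necessary and sufficient for a linear expected number of comparisons.

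## 1. Introduction

We study the following fitting problem on a line, also known as $L_1$ isotonic regression:

$$\min \sum_{i=1}^{n} |x_i-a_i| \qquad \text{s.t. } x_1\le x_2\le\cdots\le x_n .$$

Imai [7] made the optimum unique by a small perturbation and computed it in $O(n\log n)$ time. He observed that it depends only on the order of the $a_i$, and asked whether prune-and-search could give linear time, as it does for the median.

Prune-and-search makes its comparisons in batches. For the median, random sampling achieves $O(n)$ comparisons in a constant number of batches [6,11]. We determine how close the fitting problem can come to this.

We use Valiant's comparison model [15]. In each *round*, an algorithm compares a set of pairs chosen from the earlier answers and its random bits. At the end it names, for each $j$, an index $i$ with $x_j=a_i$. All other computation is free. Our results are as follows.

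- With $k\ge 2$ rounds, $\Omega(n\lambda_k(n))$ expected comparisons are necessary (Theorem 3.1).
- With $O(k)$ rounds, $O(n\lambda_k(n))$ expected comparisons suffice (Theorem 4.1).

The implied constants do not depend on $k$. Both bounds concern the optimum selected in [7], which is the least one. The lower bound does not cover algorithms that may return an arbitrary optimum.

Other $O(n\log n)$-time algorithms appear in [1,12,14]. Stout [13] obtained a lower bound from sorting for fitting all prefixes of the data. A single fit has only $2^{O(n)}$ possible answers, so counting answers gives no superlinear bound here. Berendsohn, Gorbachev and Kozma [2] evaluate an offline sequence of heap operations in linear time, and the unweighted dynamic program of [12] is such a sequence. Those methods are sequential. Our contribution is the trade-off with rounds, rather than the linear count alone.

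Our lower bound holds already for prefix maxima. Berkman, Matias and Vishkin [3] gave a randomized $O(\alpha(n))$-round comparison algorithm for the related range-maxima problem. Inverse Ackermann lower bounds are known for prefix problems on the PRAM [5] and for online verification of spanning trees [9]. We know of no earlier nonconstant bound on the number of randomized comparison rounds for prefix maxima.

## 2. Preliminaries

We assume that the $a_i$ are distinct, since ties can be broken by index. A coordinatewise least optimum exists, as we recall in Section 4.

The perturbation in [7] adds $\sum_i\epsilon_i\max(x_i-a_i,0)$ to the objective, for sufficiently small $\epsilon_i>0$. Any other optimum exceeds the least one in some coordinate where $x_i>a_i$, since otherwise it would be strictly cheaper. The perturbation therefore selects the least optimum.

The following special case gives the lower bound.

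**Lemma 2.1.** Suppose that $a_{2i}=b_i$, and that $a_1<a_3<\cdots$ all exceed every $b_i$. Then the least optimum is $x_{2i-1}=x_{2i}=\max(b_1,\dots,b_i)$.

Proof: The $i$th pair costs at least $a_{2i-1}-b_i$, with equality exactly when $b_i\le x_{2i-1}=x_{2i}\le a_{2i-1}$. The stated sequence is the least nondecreasing one that satisfies all these conditions. □

For example, $(11,2,12,5,13,3,14,4,15,6)$ has least optimum $(2,2,5,5,5,5,5,5,6,6)$. One element can thus determine a long stretch of the solution.

Write $f^{(t)}$ for the $t$-fold iterate of $f$, and put

$$A_1(t)=2^t,\qquad A_{k+1}(t)=A_k^{(t)}(1),$$
$$\lambda_k(n)=\min\{t\ge0: A_k(t)\ge n\},\qquad \alpha(n)=\min\{k:\lambda_k(n)\le3\}.$$

Each $A_k$ is strictly increasing, and $t<A_k(t)\le A_{k+1}(t)$. It follows that $\lambda_k(n)<n$, that $\lambda_k(n+1)\le\lambda_k(n)+1$, and that

$$A_{k-1}^{(t)}(a)\le A_k(a+t). \tag{1}$$

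With $\lambda_0(n)=\lceil n/2\rceil$, the number of applications of $\lambda_{k-1}$ that bring $n$ down to at most 1 is $\lambda_k(n)$.

We use one result on sorting.

**Lemma 2.2** (Pippenger [10]). For fixed $r$, one can sort $n$ elements in $r$ rounds with $O(n^{1+1/r}\log^2 n)$ comparisons. In particular, $O(n^{1+1/24})$ comparisons suffice in 25 rounds. □

## 3. Lower Bound

In our hard input, every element has a small chance of dominating a long stretch. We first bound the cost of finding the length of one stretch.

**Lemma 3.1.** Let $k\ge2$ and $H\ge1$. Let $u\in\{0,\dots,H\}$ be random, with $\Pr[u=t]=16^{-t}$ for $1\le t\le H$. Suppose that a deterministic strategy always determines $u$ by $k$ rounds of questions "is $u\ge t$?", and asks $C$ questions in expectation. Then $C\ge1$ and $\lambda_k(H)\le3C+7$.

Proof: At least one question is always asked, so $C\ge1$. Put $a_0=\lfloor C\rfloor+5$. When $u=a\ge a_0$, the strategy asks at most $C\cdot16^a\le32^a-1$ questions.

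Let $[a,b)\subseteq[a_0,H]$ be a nonempty interval of integers whose members give the same answers before the last $j\ge1$ rounds. We claim that $b\le A_j^{(2)}(a)$.

The next round is the same for all members, so it cuts $[a,b)$ into at most $32^a$ intervals. If $j=1$, these are single points. Since $a\ge5$, we get $b\le a+32^a\le2^{2^a}$. If $j>1$, induction and (1) give

$$b\le A_{j-1}^{(2\cdot32^a)}(a)\le A_j(a+2\cdot32^a)\le A_j^{(2)}(a),$$

because $a+2\cdot32^a\le2^{2^a}\le A_2(a)$. This proves the claim.

The first round has at most $\lfloor C\rfloor$ questions. Applying the claim to the pieces into which it cuts $[a_0,H]$ gives

$$H\le A_{k-1}^{(2\lfloor C\rfloor+2)}(a_0)\le A_k(3\lfloor C\rfloor+7).$$

This also holds when $H<a_0$. □

Let $L=2\cdot4^H$. A *random segment* is the sequence

$$b_i=i+4^{u_i}+\frac{i}{2L}\qquad(i=1,\dots,L),$$

where the $u_i$ are independent and distributed as in Lemma 3.1. The last term only breaks ties. To *solve* a segment is to find the position of the maximum of each prefix.

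**Lemma 3.2.** For $k\ge2$, a deterministic $k$-round algorithm that always solves a random segment makes at least $L(\lambda_k(H)+3)/156$ expected comparisons.

Proof: Call $i\le L/2$ *clear* if $4^{u_j}\le|j-i|$ for all $j\ne i$. This event is independent of $u_i$. It fails with probability at most $\sum_{t\ge1}2\cdot4^t\cdot16^{-t}=2/3$.

Fix all $u_j$ with $j\neq i$ so that $i$ is clear. Then $b_i$ exceeds all earlier elements. For $d\ge1$, the integer part of $b_{i+d}$ lies in $[i+d+1,\,i+2d]$. The first later element that exceeds $b_i$ is therefore at a distance between $4^{u_i}/2$ and $4^{u_i}$. These ranges are disjoint for different values of $u_i$, so the output determines $u_i$.

A comparison involving $b_i$ is now a threshold question about $u_i$, and every other comparison has a fixed answer. By Lemma 3.1, the expected number $C$ of comparisons involving $b_i$ satisfies $\lambda_k(H)+3\le3C+10\le13C$.

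There are $L/2$ positions $i$, each is clear with probability at least $1/3$, and each comparison is counted at most twice. The bound follows. □

To allow errors, we use many independent segments. For large $n$, put

$$H=\lfloor\tfrac14\log_2\log_2n\rfloor,\qquad B=\lfloor n/(2L)\rfloor,\qquad \eta=16^{-HL},\qquad M=L^2/\eta .$$

Each outcome of a segment has probability at least $\eta$. The numbers $L$, $1/\eta$ and $M$ are $n^{o(1)}$. Also $n\le A_1^{(3)}(H)$, so $\lambda_k(n)\le\lambda_k(H)+3$ for all $k\ge2$.

Concatenate $B$ independent segments, adding $2Lt$ to the values of the $t$th one, and form the input of Lemma 2.1. Fill any remaining positions with still larger increasing values. Only comparisons between two $b_i$ of the same segment carry information, and the least optimum solves every segment.

Consider a game on one segment. Each comparison costs 1, and a fine $M$ is charged at the end unless the answers determine the solution. Let $V_j(Z)\in[0,M]$ be the least expected cost with $j$ rounds left, given that the segment lies in the set $Z$ of outcomes. Let $V$ be the value at the start, with $k$ rounds left. A strategy that is ever fined has expected cost at least $\eta M=L^2$. Hence Lemma 3.2 gives

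$$V\ge L\lambda_k(n)/156 .$$

Now fix a deterministic $k$-round algorithm for the whole input, and assume that it repeats no comparison. After round $j$, let $Z_t$ be the set of outcomes of segment $t$ consistent with the answers. Given the answers, the segments remain independent. Define

$$\Phi_j=(\text{number of comparisons so far})+\sum_{t=1}^BV_{k-j}(Z_t).$$

Then $\Phi_0=BV$. By the optimality of $V_{k-j}$, the conditional expectation of $\Phi_{j+1}$ is at least $\Phi_j$.

The conditional variance of $\Phi_{j+1}$ is at most $M^2$ times the number of segments within which a comparison is made in that round. Each segment is counted in at most $L^2$ rounds. The martingale differences of $\Phi$ thus have total variance at most $BL^2M^2=B^{1+o(1)}$. By Chebyshev's inequality, $\Phi_k\ge BV-B^{2/3}$ with probability $1-o(1)$.

At the end, $\Phi_k$ is the number of comparisons plus $M$ times the number of segments whose solution is undetermined. The output is wrong on each such segment with conditional probability at least $\eta$, independently. If there are more than $B^{2/3}$ of them, it is correct with probability at most $(1-\eta)^{B^{2/3}}=o(1)$.

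Thus, with probability $1-o(1)$, the algorithm either errs or makes at least

$$BV-(M+1)B^{2/3}=\Omega(n\lambda_k(n))$$

comparisons. These estimates are uniform in $k$ and in the algorithm, so we may average over random bits. We have proved the following.

**Theorem 3.1.** There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $k\ge2$. A randomized $k$-round algorithm that finds the least optimum with probability at least $2/3$ on every input makes at least $cn\lambda_k(n)$ expected comparisons on some input. The same holds for prefix maxima. □

## 4. Prune-and-Search Algorithm

We treat the grouped form of [7],

$$\min\sum_{j}\sum_{i\in I_j}|x_j-a_i|\qquad\text{s.t. } x_1\le x_2\le\cdots, \tag{P}$$

where $I_1,I_2,\dots$ partition $\{1,\dots,n\}$. We renumber so that the groups are consecutive intervals, and give each element the fitted value of its group.

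We use the standard decomposition by thresholds [1,14]. Let $\sigma_i(y)$ be $+1$ if $a_i>y$ and $-1$ if $a_i<y$, and put

$$S_p(y)=\pi_p+\sigma_1(y)+\cdots+\sigma_p(y)\qquad(p=0,\dots,n).$$

Here $\pi_p=0$ if $p=0$ or $p$ ends a group, and $\pi_p=2n+1$ otherwise. The objective is the integral over $y$ of the number of elements that $y$ separates from their fitted values. If exactly the first $p$ fitted values are below $y$, this number is $S_p(y)+|\{i:a_i<y\}|$. The last minimizer $p$ is nondecreasing in $y$. Choosing it for every $y$ gives the least optimum.

For the analysis, identify the $a_i$ with their ranks $1,\dots,n$, and add sentinels $0$ and $n+1$. These are the *values*. The algorithm refers to a value by naming its element or sentinel. The *thresholds* are $\frac12,\frac32,\dots,n+\frac12$. We write $v^\pm=v\pm\frac12$, and extend functions of $y$ as constants beyond the extreme thresholds.

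A *chain* is a sequence of real functions $G_0,\dots,G_m$ whose differences $g_j=G_j-G_{j-1}$ are nonincreasing in $y$. The last index $\kappa(y)$ minimizing $G_j(y)$ is then nondecreasing in $y$. The *solution* of the chain is the sequence of values $x_1\le\cdots\le x_m$ such that

$$x_j<y\iff j\le\kappa(y)\qquad\text{for all thresholds }y.$$

Let (Q) be the problem of solving the chain $S_0,\dots,S_n$ for arbitrary known integers $\pi_p$. It contains (P). By appending large dummy elements with sufficiently large $\pi_p$, we may assume $n+1=N=2^h$. We call $N$ the *size* and $h$ the *height* of the instance.

We begin with three facts about chains. A *block* of a sequence is a maximal run of equal entries.

**Lemma 4.1.** A nondecreasing sequence of values is the solution of a chain if and only if every block, with common value $v$, satisfies the following.

(i) If $v\le n$, every suffix of the block has $\sum g_j(v^+)\le0$.

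(ii) If $v\ge1$, every nonempty prefix of the block has $\sum g_j(v^-)>0$.

Proof: For a block $[p,q]$ of the solution, $\kappa(v^+)=q$ gives (i), and $\kappa(v^-)=p-1$ gives (ii).

Conversely, suppose that exactly $q$ entries are below $y$. For $p<q$, condition (i) gives $G_q(y)-G_p(y)\le\sum_{p<j\le q}g_j(x_j^+)\le0$. For $p>q$, condition (ii) gives $G_p(y)-G_q(y)\ge\sum_{q<j\le p}g_j(x_j^-)>0$. Hence $\kappa(y)=q$. □

For a real vector $c$, let $x(c)$ be the solution after each $g_j$ is replaced by $g_j+c_j$.

**Lemma 4.2.** Let $c\le c'$, $x=x(c)$ and $x'=x(c')$. Then $x\le x'$. If each $g_j$ drops by at most 2 between consecutive thresholds, then

$$\sum_j\bigl(g_j(x_j^+)-g_j(x_j'^{\,+})\bigr)\le\sum_j(c'_j-c_j)+2m .$$

Proof: Increasing the differences cannot move the last minimizer to the right, so $x\le x'$.

The terms on the left vanish outside the interval $I=\{j:x_j\le n,\ x'_j\ge1\}$. If $I$ is nonempty, it ends where a block of $x$ ends and begins where a block of $x'$ begins. By Lemma 4.1,

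$$\sum_{j\in I}\bigl(g_j(x_j^+)+c_j\bigr)\le0\le\sum_{j\in I}\bigl(g_j(x_j'^{\,-})+c'_j\bigr).$$

Now use $g_j(x_j'^{\,-})\le g_j(x_j'^{\,+})+2$. □

Suppose that $m+1$ is a power of two. Take the complete binary tree with leaves $0,\dots,m$, and call the lowest common ancestor of leaves $j-1$ and $j$ *node* $j$.

A labeling $w$ of the nodes by values routes each threshold $y$ from the root to a leaf: at node $j$, go left if and only if $w_j>y$. Define a nondecreasing sequence $T(w)$ by requiring $T(w)_j<y$ exactly when the leaf reached is at least $j$. If $j$ is the root, then, entrywise,

$$T(w)=\bigl(\min(T(w_{\rm left}),w_j),\ w_j,\ \max(T(w_{\rm right}),w_j)\bigr). \tag{2}$$

Thus $T$ is monotone in $w$. The entry $T(w)_i$ is one of the labels on the path from the root to $i$, and depends only on those labels.

For a chain, let $\varphi_j$ be the minimum of $G$ over the leaves of the right subtree of $j$, minus its minimum over those of the left subtree. This is a max–min of sums of the $g_i$, each containing $g_j$, so it is nonincreasing. If $w_j>y\iff\varphi_j(y)>0$ for all $j$ and $y$, then $y$ is routed to $\kappa(y)$, and $T(w)$ is the solution.

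**Lemma 4.3.** For any labeling $w$, the sequence $T(w)$ can be found in two rounds with $O(m)$ comparisons.

Proof: Let node $j$ have $2^d$ leaves below it. Its *crown* consists of itself and the nodes at most $\lfloor d/3\rfloor$ levels below it. In the first round, compare all pairs of labels in each crown.

For the subtree at $j$, this determines the entries of $T(w_{\rm left})$ at crown nodes, and their order relative to $w_j$. Since $T(w_{\rm left})$ is sorted, we then know which of its entries are at most $w_j$, except within one subtree hanging below the crown. The same holds on the right. In the second round, compare $w_j$ with all labels in these two subtrees.

Every entry that was in doubt is a label from these subtrees or from the crown. We can therefore evaluate (2) from the bottom up with no further comparisons. Node $j$ costs $O(2^{2d/3})$, and there are $(m+1)2^{-d}$ such nodes. The total is $O(m)$. □

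We now describe the pruning step. Take an instance of (Q) of size $N=2^h$, and let $s=2^t$ with $1\le t<h$. Put $m=N/s-1$ and

$$G_j(y)=\min\{S_p(y): js\le p<(j+1)s\}\qquad(j=0,\dots,m).$$

Each $g_j$ is a max–min of differences $S_q-S_p$ with $p<q$, and involves fewer than $2s$ elements. It is integer-valued and nonincreasing. It drops by at most 2 at a time, and by at most $4s$ in all. For a named value $v$, one round of at most $2s$ comparisons gives $g_j(v^\pm)$.

The solution $z$ of this chain consists of the entries $z_j=x_{js}$ of the solution of (Q). We first enclose each $z_j$ in a bracket. The brackets are always correct, and only their width is random.

**Lemma 4.4.** In $O(1)$ rounds with $O(N)$ comparisons, one can find values $\underline z_j\le z_j\le\overline z_j$ such that

$$\Delta=\sum_j\bigl(g_j(\underline z_j^{\,-})-g_j(\overline z_j^{\,+})\bigr)$$

has expectation $O(Ns^{-1/12})$.

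Proof: *Estimation.* Put $\beta=s^{11/12}$, and let $\varphi_j$ refer to the chain with differences $g_i+\beta$. Node $j$ covers $\ell\ge2s$ consecutive sums $S_p$. The function $\varphi_j$ is a max–min of their differences plus known constants.

Draw $\lceil\ell^{2/5}\rceil$ of the $\ell-1$ elements involved, uniformly with replacement, and compare all pairs of them. Over all nodes this costs $O(N)$. Estimate each partial sum of the $\sigma_i(y)$ by the rescaled sum over the sample, and let $e_j$ be the largest error. There are at most $\ell^3$ different sums, so Hoeffding's inequality gives

$$\mathbb E\,e_j=O(\ell^{4/5}\sqrt{\log\ell})=O(\ell^{5/6}).$$

Hence $|e|=\sum_je_j$ has expectation $O(Ns^{-1/6})$.

The resulting estimate $\hat\varphi_j$ is nonincreasing and within $e_j$ of $\varphi_j$. Define $w_j$ by $w_j>y\iff\hat\varphi_j(y)>0$. This value is a known sampled element or a sentinel. Compute $W=T(w)$ by Lemma 4.3.

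Adding $e_i$ to every $g_i$ raises $\varphi_j$ by at least $e_j$, and subtracting lowers it by at least $e_j$. By the monotonicity of $T$,

$$x(\beta-e)\le W\le z':=x(\beta+e). \tag{3}$$

*Verification.* In one round, compute all $\rho_j=g_j(W_j^+)$. Call $q$ *safe* if $\rho_p+\cdots+\rho_q<0$ for every $p\le q$. Let $\overline z_j=W_q$ for the first safe $q\ge j$, and let $\overline z_j=n+1$ if there is none.

Suppose that $q$ is safe and $W_q\le n$. At $y=W_q^+$ we have $g_i(y)\le\rho_i$ for all $i\le q$, so every minimizer of $G(y)$ is at least $q$. Hence $z\le z^*\le\overline z$, where $z^*$ is defined like $z$ but with first minimizers.

*Width.* Put $d_i=\rho_i-g_i(z_i'^{\,+})\ge0$. By (3) and Lemma 4.2, $\sum_id_i\le2|e|+2m$.

Call $j$ *bad* if $\overline z_j>z'_j$. For a bad $j$ we have $z'_j\le n$. Let $q$ be the end of its block in $z'$. No index in $[j,q]$ is safe, since otherwise $\overline z_j\le W_q\le z'_j$. Let $p-1$ be the last safe index before $j$, or 0 if there is none.

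The safe indices are the strict record minima of the partial sums of $\rho$, so $\rho_p+\cdots+\rho_q\ge0$. Lemma 4.1(i) gives $\sum_{i=p}^q(g_i(z_i'^{\,+})+\beta)\le0$. Subtracting,

$$d_p+\cdots+d_q\ge\beta(q-p+1).$$

Each such interval $[p,q]$ contains no safe index, and starts at 1 or just after a safe index. Any two of them are therefore nested or disjoint, and at most $(2|e|+2m)/\beta$ indices are bad.

Apply Lemma 4.2 to $z$ and $z'$, and charge $4s$ for each bad index. This gives

$$\sum_j\bigl(g_j(z_j^+)-g_j(\overline z_j^{\,+})\bigr)\le\beta m+|e|+2m+\frac{4s(2|e|+2m)}{\beta}.$$

The right side has expectation $O(Ns^{-1/12})$.

Finally, reverse the order of both the positions and the values. This exchanges first and last minimizers. The same procedure then gives $\underline z\le z$, with the same bound on $\sum_j(g_j(\underline z_j^{\,-})-g_j(z_j^{*-}))$. Since $g_j(z_j^{*-})\le g_j(z_j^+)+2$, adding the two bounds proves the lemma. □

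A bracket may contain many elements at which $g_j$ does not drop. We remove them by the sampling argument of Karger, Klein and Tarjan [8].

**Lemma 4.5.** There is an absolute constant $c$ with the following property. In $O(1)$ rounds with at most $cN$ expected comparisons, one can construct an instance of (Q) whose solution gives $x_s,x_{2s},\dots,x_{ms}$. Its height is at most $h+2$, and its expected size is at most $cNs^{-1/12}$.

Proof: Apply Lemma 4.4. We first find all drops of $g_j$ within its bracket. Write

$$g_j=(S_{js}-G_{j-1})+(G_j-S_{js}).$$

Both terms are nonincreasing. We treat the first term, $D$. The second is handled symmetrically, by negating it and reversing positions and values.

In one round, compare the at most $s$ elements involved in $D$ with the ends of the bracket. Let $X$ be the set of indices of those inside it. For $Y\subseteq X$, let $f(Y)$ be the value of $D$ when $Y$ has sign $-1$, $X\setminus Y$ has sign $+1$, and the other elements have the signs they keep throughout the bracket. Thus

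$$f(Y)=\max_p\bigl(\gamma_p-2|\{i\in Y:i>p\}|\bigr)$$

for known integers $\gamma_p$. For $i\notin Y$, the drop $f(Y)-f(Y\cup\{i\})$ equals

$$\max_{p<i}\ \min_{q\ge i}\bigl(\gamma_p-\gamma_q-2|Y\cap(p,q]|\bigr)$$

truncated to $[0,2]$, where an empty minimum is $+\infty$. So the drop caused by $i$ cannot increase as $Y$ grows.

Put each member of $X$ into a sample $R$ independently with probability $s^{-1/24}$, and sort $R$ by Lemma 2.2. Call $i\in X$ *active* if it causes a positive drop when added to $\{r\in R:a_r<a_i\}$. For $i\in R$ this is already known. For $i\notin R$, the monotonicity of the drop lets us decide it by at most one comparison with a member of $R$.

To count the active elements, reveal the sample in increasing order of value. Each active element is sampled with probability $s^{-1/24}$, and then lowers $f$ by at least 1. Their expected number is therefore at most $s^{1/24}(f(\emptyset)-f(X))$.

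For $y$ in the bracket, let $Y=\{i\in X:a_i<y\}$, and let $Y'$ be its active part. We claim that $f(Y')=f(Y)=D(y)$, by induction on $y$. An inactive element causes no drop in $f(Y)$. An active element causes at least as large a drop in $f(Y')$ as in $f(Y)$, while $f(Y')\ge f(Y)$ always holds. This proves the claim, so sorting the active elements determines $D$ on the bracket.

Sorting costs $O(s^{1/24})$ per element. Over all $j$, the samples and the active sets have expected total size $O(Ns^{-1/24})$. The expected cost is thus $O(N)$.

Let $\tilde g_j$ agree with $g_j$ on $[\underline z_j^{\,-},\overline z_j^{\,+}]$ and be extended as a constant on each side. By Lemma 4.1, the chain with differences $\tilde g_j$ still has solution $z$.

Form a list $M_j$ that contains each element as many times as the drop of $\tilde g_j$ at that element, together with one dummy of value $n+1$. Then $2\tilde g_j=c_j+\sum_{i\in M_j}\sigma_i$ for a known integer $c_j$. Concatenate the lists, and order equal values arbitrarily. Set $\pi_0=0$, set $\pi=c_1+\cdots+c_j$ at the end of $M_j$, and make $\pi$ sufficiently large elsewhere. The solution of this instance at the end of $M_j$ gives $z_j$.

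The instance has $\Delta+m$ elements before padding. Moreover $\Delta$ is at most the total drop of $G_m-G_0$, which is at most $2n$. Both size bounds follow. □

We combine pruning steps by a recursion of the kind used for prefix computation in [3,4]. Fix an integer $t_0\ge1$ such that $c\,2^{-t/12}(t+3)\le1/2$ for all $t\ge t_0$. Algorithm $\mathcal A_0$ sorts its input by Lemma 2.2. For $k\ge1$, algorithm $\mathcal A_k$ works as follows.

1. Put $h_0=h$. While $h_i>t_0$, put $h_{i+1}=\max(\lambda_{k-1}(h_i),t_0)$. This gives at most $\lambda_k(h)$ *bands* $(h_{i+1},h_i]$ of heights in the tree with leaves $0,\dots,n$.
2. For every band, regard each subtree of height $h_i$ as an instance of (Q). Apply Lemma 4.5 to it with $t=h_{i+1}$, and solve the pruned instance by $\mathcal A_{k-1}$. Solve the subtrees of the last height, which is at most $t_0$, by comparing all pairs. All bands and all subtrees proceed simultaneously.
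3. Label each node with the entry found for it in its own band, or in its bottom subtree. Apply Lemma 4.3 to these labels.

Within a band, the labels route each threshold to the subtree of height $h_{i+1}$ that contains the last minimizer of the current subtree. The full route therefore ends at the last minimizer of $S$, and the output is correct. Algorithm $\mathcal A_k$ takes $O(1)$ more rounds than $\mathcal A_{k-1}$.

We show by induction on $k\ge1$ that it makes at most $KN(\lambda_k(h)+1)$ expected comparisons, for a large absolute constant $K$. The bottom subtrees and step 3 together cost at most $KN$. It remains to bound the cost of each band by $KN$.

For $k=1$, we have $h_i\le2t$. Sorting a pruned instance then costs $O(2^{(2t+2)/24})=O(2^{t/12})$ per element, so the band costs $O(N)$.

For $k\ge2$, we have $\lambda_{k-1}(h_i+2)+1\le t+3$. The band therefore costs at most

$$cN+K(t+3)\,cN2^{-t/12}\le(c+K/2)N\le KN .$$

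**Theorem 4.1.** For all $k\ge1$ and $n\ge2$, an error-free randomized algorithm finds the least optimum of (P) in $O(k)$ rounds with $O(n\lambda_k(n))$ expected comparisons. The implied constants are absolute. □

Taking $k=\alpha(n)$ gives $O(n)$ expected comparisons in $O(\alpha(n))$ rounds. Conversely, suppose that a $k$-round algorithm makes $O(n)$, or even $O(kn)$, expected comparisons. Theorem 3.1 gives $\lambda_k(n)=O(k)$, so $k$ tends to infinity with $n$. Since $A_{k+1}(3)$ grows faster than any multiple of $k$, for large $n$ we get

$$n\le A_k(A_{k+1}(3))=A_{k+1}(4)=A_{k+2}(3).$$

Thus $k\ge\alpha(n)-2$.

**Theorem 4.2.** For a randomized algorithm to find the least optimum with $O(n)$ expected comparisons, $\Theta(\alpha(n))$ rounds are necessary and sufficient. This holds both for error-free algorithms and for error probability $1/3$. □

## 5. Concluding Remarks

Randomized prune-and-search finds the solution of [7] with linearly many comparisons. Unlike the median, this solution cannot be found with linearly many comparisons in a bounded number of rounds. Randomness is essential for the upper bound on rounds: by Lemma 2.1 the problem contains maximum finding, for which a deterministic algorithm with $O(n)$ comparisons needs $\Omega(\log\log n)$ rounds [15]. We have not bounded the computation performed between rounds.

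The lower bound uses the tie-breaking rule. If weights $1$ and $1+\epsilon$ are allowed, it holds for finding any optimum, because slightly heavier $b_i$ make the solution in Lemma 2.1 unique. We leave open whether some optimum of the unweighted problem can be found with $O(n)$ expected comparisons in $O(1)$ rounds.
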